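# When the skewness of a linearly scrambled net diverges

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pan and Owen showed that a linearly scrambled digital net in base 2 gives an integral estimate with skewness $O(n^\epsilon)$, provided that the integrand has continuous mixed derivatives of order two in each variable and the variance is $\Omega(n^{-3})$. They left open whether rougher integrands can have large skewness. We show that the answer depends on the base. Fix the dimension $s$ and a sequence of digital nets with bounded quality parameter. In every odd prime base, and for every integer $s\le r<3s/2$, there are $C^r$ integrands whose absolute skewness exceeds $n^{3/2-r/s-\epsilon}$ for infinitely many $n$. No larger exponent is possible for integrands with variance $\Omega(n^{-3})$, and for those the $O(n^\epsilon)$ bound holds once $r\ge3s/2$. In base 3, the integrand $\min(x_1,x_2)$ has skewness of exact order $n^{1/4}$. For Sobol' points, by contrast, the skewness is bounded for every integrand, smooth or not, whose variance has exact order $n^{-\rho}(\log n)^c$ with $\rho>4/3$.

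## 1 Introduction

Let $\hat\mu$ estimate $\mu=\int_{[0,1]^s}f(\boldsymbol x)\,\mathrm d\boldsymbol x$ from $n$ points of a digital net, randomized by the linear scramble of Matoušek [6] and a digital shift. We ask how large its skewness
$$\gamma=\mathbb E\big((\hat\mu-\mu)^3\big)\big/\operatorname{Var}(\hat\mu)^{3/2}$$
can be. Small skewness is a proposed explanation for the good coverage of Student's $t$ intervals in the randomized quasi-Monte Carlo (RQMC) experiments of [4].

Pan and Owen [12] considered base 2 and integrands with continuous mixed derivatives of order two in each variable. Assuming $\operatorname{Var}(\hat\mu)=\Omega(n^{-3})$, they proved that $\gamma=O(n^\epsilon)$, and that $\gamma=O(n^{-1/2+\epsilon})$ for most generator matrices. Their discussion raises the possibility of large skewness for integrands with only one derivative in each variable. It also suggests that for nonsmooth integrands, the larger variance should tend to reduce $\gamma$.

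We find that base 2 needs much less smoothness than they assume, while odd bases, such as those of Faure's nets [3], have a sharp smoothness threshold. Let $\mathcal H_\lambda$ be the class of integrands whose first order mixed derivatives satisfy a mixed Hölder condition with exponent $\lambda\in[0,1]$. The intermediate class of [12] is $\mathcal H_0$, and the integrands in their main theorem belong to $\mathcal H_1$. We obtain the following rates for $\gamma$.

| Base | Upper bound, all nets | Upper bound, $s\le2$ or most matrices | Explicit example |
|---|---|---|---|
| $2$ | $n^{\epsilon}$ | $n^{-1/2+\epsilon}$ | $n^{-1/2-\lambda}$ |
| odd prime | $n^{\max(1/2-\lambda,\,0)+\epsilon}$ | $n^{1/2-\lambda+\epsilon}$ | $n^{1/2-\lambda}$ |

The upper bounds assume variance $\Omega(n^{-3})$ and quality parameter $t=o(\log n)$. The examples need $\lambda>0$ and a nonsingular first generator matrix. Thus intermediate smoothness is harmless in base 2, while in odd bases it allows skewness close to $\sqrt n$. The threshold is $\lambda=1/2$.

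For bounded $t$ we also locate the threshold in terms of ordinary derivatives, at $3s/2$. In ten dimensions and an odd prime base, fourteen continuous derivatives do not prevent polynomial growth of $|\gamma|$ along a subsequence. Divergence also occurs for a simple kink: in base 3, $\min(x_1,x_2)$ has $\gamma\asymp n^{1/4}$. For Sobol' points we rule out examples of this kind, using only the rate at which the variance decays.

The cause of divergence is that a Walsh index $\boldsymbol k$ can interact with its own multiples. In base 3, for instance, $\boldsymbol k+\boldsymbol k+\boldsymbol k=\boldsymbol 0$. Such triples enter the third moment with probability of order $1/n$, and they do not exist in base 2. The resulting sums of cubed coefficients are the ones used to count three-term progressions, as in Meshulam [7].

Our upper bounds build on the expansion and the pair probabilities in [12]. In related work, Pan [10] proves asymptotic symmetry of the error in base 2 for a class of infinitely differentiable integrands. Du and He [2] bound RQMC skewness through the absolute third moment. Loh [5] proves a central limit theorem for smooth integrands under nested uniform scrambling of nets with $t=0$.

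Section 2 sets up the notation. Section 3 proves the upper bounds, and Section 4 gives the examples. Section 5 treats base 2 without smoothness, and Section 6 describes the limits of our results.

## 2 Background and notation

Throughout, $b$ is prime, $n=b^m$ and $1{:}s=\{1,\dots,s\}$. We let $m\to\infty$ with $b$, $s$ and $f$ fixed. Bounds containing $\epsilon$ hold for every $\epsilon>0$. We write $a_n\asymp a_n'$ if the ratio is eventually between two positive constants, and $a_n\sim a'_n$ if it tends to one. The error is $\mathcal E(f)=\hat\mu-\mu$.

### 2.1 The point construction

Arrows denote vectors of base $b$ digits, and arithmetic on them is modulo $b$. For $0\le i<n$ and $j\in1{:}s$, let
$$\vec x_{ij}=M_jC_j\vec i+\vec D_j .$$
Here $C_j$ is an $m\times m$ generator matrix, padded below with rows of zeros. The matrix $M_j$ is infinite and lower triangular. Its diagonal entries are uniform on $\{1,\dots,b-1\}$. Its entries below the diagonal, and those of $\vec D_j$, are uniform on $\{0,\dots,b-1\}$. All these entries are independent. Each $\boldsymbol x_i$ is then uniform on the cube, and $\hat\mu=n^{-1}\sum_if(\boldsymbol x_i)$.

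The matrices generate a $(t,m,s)$-net when, for all $q_1,\dots,q_s\ge0$,
$$\dim\operatorname{span}\{\text{first $q_j$ rows of }C_j,\ j\in1{:}s\}\ \ge\ \min\Big(m-t,\sum_jq_j\Big).\tag{1}$$

### 2.2 Walsh decomposition

Let $\omega=e^{2\pi\mathrm i/b}$, $\operatorname{wal}_{\boldsymbol k}(\boldsymbol x)=\omega^{\sum_j\vec k_j^{\mathsf T}\vec x_j}$ and $\hat f(\boldsymbol k)=\int f\,\overline{\operatorname{wal}_{\boldsymbol k}}$; see [1]. Linear combinations of indices are always taken digitwise.

The *height* $\lceil k\rceil$ is the position of the last nonzero entry of $\vec k$, with $\lceil0\rceil=0$. We write $\lceil\boldsymbol k\rceil$ for the vector of heights, and $|\boldsymbol\ell|=\sum_j\ell_j$. Following Owen [9], we split $f$ into blocks
$$f_{\boldsymbol\ell}=\sum_{\lceil\boldsymbol k\rceil=\boldsymbol\ell}\hat f(\boldsymbol k)\operatorname{wal}_{\boldsymbol k}=\prod_{j=1}^s(A_{j,\ell_j}-A_{j,\ell_j-1})f,\qquad\sigma_{\boldsymbol\ell}=\|f_{\boldsymbol\ell}\|_2 .$$
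The operator $A_{j,\ell}$ averages $x_j$ over its $b$-adic interval of length $b^{-\ell}$, and $A_{j,-1}=0$.

Let $Z(\boldsymbol k)$ be the indicator of $\sum_j\vec k_j^{\mathsf T}M_jC_j=\boldsymbol0$. If $f$ has a finite Walsh expansion, then almost surely
$$\mathcal E(f)=\sum_{\boldsymbol k\ne\boldsymbol0}Z(\boldsymbol k)\,\omega^{\sum_j\vec k_j^{\mathsf T}\vec D_j}\hat f(\boldsymbol k).\tag{2}$$
Moment formulas pass to general $f\in L^p$ by truncation, because $\prod_jA_{j,q}f\to f$ in $L^p$ and $\|\mathcal E(f)\|_p\le2\|f\|_p$.

Row $H$ of $M_j$ is uniform on the vectors of height $H$ and independent of the earlier rows. This gives a fact that we use repeatedly.

**(U)** If $u$ and $v$ have heights $H>L\ge0$, then $\vec u^{\mathsf T}M_j$ and $\vec v^{\mathsf T}M_j$ are independent and uniform on the vectors of heights $H$ and $L$, respectively.

In particular, $p_{\boldsymbol\ell}=\Pr(Z(\boldsymbol k)=1)$ depends only on $\boldsymbol\ell=\lceil\boldsymbol k\rceil$, and
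$$\operatorname{Var}(\hat\mu)=\sum_{\boldsymbol\ell\ne\boldsymbol0}p_{\boldsymbol\ell}\,\sigma_{\boldsymbol\ell}^2.\tag{3}$$
For $b=2$, the upper bound in the next lemma is from [11].

**Lemma 1.** *For $\boldsymbol\ell\ne\boldsymbol0$ we have $p_{\boldsymbol\ell}\le b^{t+s}/n$, and $p_{\boldsymbol\ell}=0$ if $|\boldsymbol\ell|\le m-t$. If $t$ is bounded, there is $\boldsymbol\ell^*\ne\boldsymbol 0$ with $\ell_j^*=m/s+O(1)$ for all $j$ and $p_{\boldsymbol\ell^*}\ge b^{-s}/n$.*

*Proof.* Put $y_j=\vec k_j^{\mathsf T}M_j$. If $|\boldsymbol\ell|\le m-t$, then $\sum_jy_jC_j$ is a nontrivial combination of independent rows. Otherwise, condition on the last nonzero entry of each $y_j$. By (1), the sum is uniform on an affine space of dimension at least $m-t-s$.

The first $\lfloor m/s\rfloor+1$ rows of all the $C_j$ number more than $m$, so they satisfy a linear relation. Let $\boldsymbol\ell^*$ be the heights of its coefficient vectors. Then $p_{\boldsymbol\ell^*}\ge b^{-|\boldsymbol\ell^*|}\ge b^{-m-s}$. Also $\ell_j^*\le m/s+1$ and $|\boldsymbol\ell^*|>m-t$, which gives $\ell_j^*=m/s+O(1)$. ∎

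### 2.3 Smoothness classes

For $u\subseteq1{:}s$, let $\partial^u$ differentiate once in each $x_j$ with $j\in u$. Let $\Delta_{v,\boldsymbol h}$ take a first difference of step $h_j$ in each $x_j$ with $j\in v$. For $0\le\lambda\le1$, we say that $f\in\mathcal H_\lambda$ if every $\partial^uf$ is continuous on $[0,1]^s$ and there is $K<\infty$ with
$$|\Delta_{v,\boldsymbol h}\partial^uf(\boldsymbol x)|\le K\prod_{j\in v}|h_j|^\lambda\qquad\text{for all }v\subseteq u\subseteq1{:}s,\tag{4}$$
whenever the points involved lie in the cube.

For integers $s\le r\le2s$,
$$C^r([0,1]^s)\subseteq\mathcal H_{r/s-1}.\tag{5}$$
To see this, let $w$ consist of the $\min(|v|,r-s)$ elements of $v$ with the smallest $|h_j|$. The mean value theorem bounds the left side of (4) by a constant times $\prod_{j\in w}|h_j|$. This product is at most $\prod_{j\in v}|h_j|^{r/s-1}$.

## 3 Upper bounds on the skewness

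By a *triple* we mean nonzero indices with $\boldsymbol k_1+\boldsymbol k_2+\boldsymbol k_3=\boldsymbol0$. Only triples survive when we cube (2) and average over the shift. We group them before taking absolute values, in order to retain cancellation within each group.

Let $H_j=\max_i\lceil k_{ij}\rceil$. If $H_j>0$, this maximum is attained at least twice, and there are two cases.

- If $\lceil k_{ij}\rceil<H_j$ for some $i\in\{1,2,3\}$, we put $j$ in $J_i$ and call $\boldsymbol k_i$ the *short combination* for coordinate $j$.
- If all three heights equal $H_j$, we put $j$ in $J_0$. There is then a unique $a_j\notin\{0,-1\}$ with $\lceil k_{2j}-a_jk_{1j}\rceil<H_j$, and the short combination is $\boldsymbol k_2-a_j\boldsymbol k_1$.

In both cases $L_j$ denotes the height of the short combination in coordinate $j$. The *pattern* $\pi$ of the triple consists of the three vectors $\boldsymbol\ell_i=\lceil\boldsymbol k_i\rceil$ and the pairs $(a_j,L_j)$ for $j\in J_0$. At most $(b|\boldsymbol\ell_1|)^s$ patterns share the same three height vectors. We put
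$$h(\pi)=\sum_{j\in J_0}H_j .$$
In base 2 the set $J_0$ is empty, so $h(\pi)=0$.

The *rank* of a triple is the dimension of its span. It is one exactly when all coordinates with $H_j>0$ lie in $J_0$, share one value of $a_j$ and have $L_j=0$. So the pattern determines the rank.

Write $y_{ij}=\vec k_{ij}^{\mathsf T}M_j$. Apply (U) to the short combination and to one of $k_{1j},k_{2j}$ having height $H_j$. It shows that $(y_{1j},y_{2j})$ is uniform on all pairs with the given pattern in coordinate $j$. Hence
$$P_\pi=\Pr\big(Z(\boldsymbol k_1)=Z(\boldsymbol k_2)=Z(\boldsymbol k_3)=1\big)$$
depends only on $\pi$. Let $T_\pi(g_1,g_2,g_3)$ be the sum of $\hat g_1(\boldsymbol k_1)\hat g_2(\boldsymbol k_2)\hat g_3(\boldsymbol k_3)$ over triples with pattern $\pi$. For $g_1,g_2,g_3\in L^3$,
$$\mathbb E\big(\mathcal E(g_1)\mathcal E(g_2)\mathcal E(g_3)\big)=\sum_\pi P_\pi T_\pi(g_1,g_2,g_3)\tag{6}$$
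whenever the series converges absolutely. By Lemma 1, only patterns with all $|\boldsymbol\ell_i|>m-t$ contribute.

Our next lemma adapts Theorems 3 and 7 of [12] to base $b$. The dependence on $h(\pi)$ is the new feature. Call the generator matrices *typical* if $t\le s\log_bm$ and $P_\pi\le m^{2s+1}n^{-2}$ for every pattern of rank two. Moments are always taken with the generator matrices held fixed.

**Lemma 2.**

*(a) Every pattern has $P_\pi\le b^{2(t+s)}\,n^{-1}\,b^{-\max(m-h(\pi),0)/2}$.*

*(b) If $s\le2$, every pattern of rank two has $P_\pi\le b^{2(t+s)}n^{-2}$.*

*(c) Independent uniform $m\times m$ generator matrices are typical with probability $1-O(1/m)$.*

*Proof.* (a) Write $h=h(\pi)$. By Lemma 1 we may assume that $h<m$ and $|\boldsymbol\ell_1|>m-t$. We have
$$|\boldsymbol\ell_1|-h=\sum_{j\in J_1}L_j+\sum_{j\in J_2}H_j+\sum_{j\in J_3}H_j .$$
Set $q_j=L_j$ on $J_1$, $q_j=H_j$ on $J_2$, and $q_j=0$ elsewhere. After exchanging $\boldsymbol k_2$ and $\boldsymbol k_3$ if necessary, $\sum_jq_j\ge(m-t-h)/2$.

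Changing entries of $y_{1j}$ in positions before $q_j$ leaves the pattern unchanged. Those entries are therefore uniform given all the $y_{2j}$ and the remaining entries of the $y_{1j}$. By (1), the conditional probability of $Z(\boldsymbol k_1)=1$ is at most $b^{t+s-(m-h)/2}$. Multiply this by $\Pr(Z(\boldsymbol k_2)=1)\le b^{t+s}/n$.

(b) There are at most two short combinations. Choose a basis $\boldsymbol k,\boldsymbol k'$ of the span such that each short combination is a multiple of a basis element. Then $\lceil k_j\rceil\ne\lceil k_j'\rceil$ whenever $H_j>0$. By (U), $Z(\boldsymbol k)$ and $Z(\boldsymbol k')$ are independent, and Lemma 1 applies to each.

(c) Theorem 5 of [12] states that $\Pr(t\ge s\log_bm)\le1/((s-1)!\,m)$ for prime $b$ and $m\ge b$.

There are $O(m^{2s})$ rank two patterns with all $H_j\le m$. For each of them, the average of $P_\pi$ over the generator matrices is $n^{-2}$, because two independent combinations of uniform rows are independent and uniform. Markov's inequality and a union bound handle these patterns.

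Now suppose that $H_j>m$ for some $j$. Take a basis $\boldsymbol k,\boldsymbol k'$ with $\boldsymbol k$ short in coordinate $j$. Row $H_j$ of $M_j$ does not affect $Z(\boldsymbol k)$. It adds a uniform element of the row space of $C_j$ to the sum defining $Z(\boldsymbol k')$, and that space has dimension at least $m-t$. Thus $P_\pi\le b^{2t+s}n^{-2}$, which suffices when $t\le s\log_bm$ and $m\ge b^s$. ∎

**Lemma 3.** *For every pattern, $|T_\pi(g_1,g_2,g_3)|\le2^s\prod_{i=1}^3\|(g_i)_{\boldsymbol\ell_i}\|_3$.*

*Proof.* Replace each $g_i$ by its block at $\boldsymbol\ell_i$, so that only finitely many digits matter. The remaining conditions on the indices are $\boldsymbol k_1+\boldsymbol k_2+\boldsymbol k_3=\boldsymbol0$ and $\lceil k_{2j}-a_jk_{1j}\rceil=L_j$ for $j\in J_0$. Write the indicator of height $L_j$ as that of height at most $L_j$ minus that of height at most $L_j-1$, omitting the latter if $L_j=0$. This expresses $T_\pi$ as at most $2^s$ signed sums over subgroups.

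By Poisson summation, each such sum equals $\mathbb E\big(g_1(X_1)g_2(X_2)g_3(X_3)\big)$, with $(X_1,X_2,X_3)$ uniform on the annihilator of the subgroup. The annihilator contains every $(\boldsymbol x,\boldsymbol x,\boldsymbol x)$, so each $X_i$ is uniform. Hölder's inequality completes the proof. ∎

Large $h(\pi)$ weakens Lemma 2(a). Smoothness compensates through a reflection symmetry.

**Lemma 4.** *If $f\in\mathcal H_\lambda$, then $\|f_{\boldsymbol\ell}\|_\infty=O(b^{-|\boldsymbol\ell|})$ and, uniformly in $\pi$,*
$$T_\pi(f,f,f)=O\big(b^{-|\boldsymbol\ell_1|-|\boldsymbol\ell_2|-|\boldsymbol\ell_3|-\lambda h(\pi)}\big).$$

*Proof.* Fix $\boldsymbol\ell$ and let $u=\{j:\ell_j>0\}$. Let $R_j$ act on functions by changing digit $\ell_j$ of $x_j$ from $d$ to $b-1-d$. We claim that for $v\subseteq u$,
$$\Big\|\prod_{j\in v}(I+R_j)f_{\boldsymbol\ell}\Big\|_\infty=O\big(b^{-|\boldsymbol\ell|-\lambda\sum_{j\in v}\ell_j}\big).\tag{7}$$

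In one variable, integration by parts gives $(A_\ell-A_{\ell-1})g(x)=\int g'(z)w_x(z)\,\mathrm dz$. Here $|w_x|\le1$, and $w_x$ is supported on the $b$-adic interval of length $b^{1-\ell}$ containing $x$. The block of $g(z)=z$ is odd under $R$, so the kernel $w_x+w_{Rx}$ integrates to zero. Against that kernel we may replace $g'(z)$ by $g'(z)-g'(z_0)$, for a fixed $z_0$ in the interval. Taking the product of these representations over $j\in u$ and using (4) proves (7). The case $v=\varnothing$ is the first assertion.

For $j\in J_0$, all three blocks have height $H_j$ in coordinate $j$. The reflection $R_j$ negates digit $H_j$ of a Walsh index and multiplies the Walsh function by a phase. It preserves the pattern, and the three phases of a triple have product one. Therefore
$$T_\pi(R_jg_1,R_jg_2,R_jg_3)=T_\pi(g_1,g_2,g_3).$$

Split each of the three blocks into even and odd parts under every $R_j$ with $j\in J_0$. A term vanishes if all three of its factors are odd under some $R_j$. In each remaining term, every $j\in J_0$ has at least one even factor. Lemma 3 and (7) give the result. ∎

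With (3) and Lemma 1, the first assertion of Lemma 4 recovers the familiar bound $\operatorname{Var}(\hat\mu)=O(n^{-3+\epsilon})$ for $f\in\mathcal H_0$ and $t=o(m)$.

**Theorem 1.** *Let $f\in\mathcal H_\lambda$ with $0\le\lambda\le1$, and let $t=o(m)$. Then*
$$\mathbb E\big((\hat\mu-\mu)^3\big)=\begin{cases}O(n^{-9/2+\epsilon}),&b=2,\\ O(n^{-4-\min(\lambda,1/2)+\epsilon}),&b\text{ odd}.\end{cases}$$
*If $s\le2$ or the generator matrices are typical, these bounds improve to $O(n^{-5+\epsilon})$ and $O(n^{-4-\lambda+\epsilon})$, respectively.*

*Proof.* We have $\sum_{|\boldsymbol\ell|>m-t}|\boldsymbol\ell|^sb^{-|\boldsymbol\ell|}=O(n^{-1+\epsilon})$. By Lemma 4 and the count of patterns, the series (6) converges absolutely, and its sum is
$$O(n^{-3+\epsilon})\,\sup_\pi P_\pi b^{-\lambda h(\pi)} .$$
For $b=2$, use Lemma 2(a) with $h(\pi)=0$. For odd $b$, use the same lemma and
$$\tfrac12\max(m-h,0)+\lambda h\ge\min(\lambda,\tfrac12)\,m\qquad(h\ge0).$$

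Under the additional hypothesis, rank two patterns have $P_\pi=O(n^{-2+\epsilon})$. Rank one patterns occur only for odd $b$. Those that contribute have $h(\pi)=|\boldsymbol\ell_1|>m-t$, so $P_\pi b^{-\lambda h(\pi)}=O(n^{-1-\lambda+\epsilon})$. ∎

Dividing by $\operatorname{Var}(\hat\mu)^{3/2}$ gives the upper bounds in the introduction. Using (5) gives the following.

**Corollary 1.** *Let $b$ be odd, $t=o(m)$ and $f\in C^r([0,1]^s)$ for an integer $r\ge s$. If $\operatorname{Var}(\hat\mu)=\Omega(n^{-3})$, then $\gamma=O(n^{\max(3/2-r/s,\,0)+\epsilon})$.*

## 4 Examples

Let $e_\ell(u)$ be digit $\ell$ of $u$ minus $(b-1)/2$, and put
$$B(u)=u-\tfrac12=\sum_{\ell\ge1}b^{-\ell}e_\ell(u).$$
The Walsh coefficients of $e_\ell$ are supported on indices whose only nonzero digit is in position $\ell$. When that digit is $d$, the coefficient is $-\theta_d$, where
$$\theta_d=\frac1{1-\omega^{-d}}=\frac{e^{\pi\mathrm id/b}}{2\mathrm i\sin(\pi d/b)},\qquad1\le d<b.\tag{8}$$

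### 4.1 Functions of one variable

For $0<\lambda<1$, define
$$F_\lambda(x)=x+W_\lambda(x),\qquad W_\lambda(x)=\sum_{\nu\ge0}b^{-\nu(1+\lambda)}\cos(2\pi b^\nu x).$$
The derivative $W_\lambda'$ is a Weierstrass function. It is Hölder continuous with exponent $\lambda$, because $\sum_\nu b^{-\nu\lambda}\min(1,b^\nu|h|)=O(|h|^\lambda)$. For $\lambda=1$ we use the test function $F_1(x)=x^2$ of [12], and set $W_1(x)=x^2-1/3$. In all cases $F_\lambda(x_1)$ belongs to $\mathcal H_\lambda$.

**Theorem 2.** *Let $f(\boldsymbol x)=F_\lambda(x_1)$ with $0<\lambda\le1$, and let $C_1$ have rank $m$. Then $\operatorname{Var}(\hat\mu)\asymp n^{-3}$, and there is $c=c(b,\lambda)>0$ such that*
$$\gamma\sim\begin{cases}c\,n^{-1/2-\lambda},&b=2,\\ c\,n^{1/2-\lambda},&b\text{ odd}.\end{cases}$$

*Proof.* Drop the subscript $\lambda$. After relabeling, the first coordinates of the points are $(i+U_i)/n$ for $0\le i<n$, where $\vec U_i$ is a uniformly random affine function of $\vec i$. The $U_i$ are pairwise independent. Three with distinct labels are independent unless the labels are *collinear*, meaning that
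$$\vec i''=a\vec i+(1-a)\vec i'\quad\text{for some }a\notin\{0,1\}.\tag{9}$$
In that case $\vec U_i,\vec U_{i'},\vec U_{i''}$ satisfy the same relation.

Let $g_i(u)$ be $F((i+u)/n)$ minus its mean over $u\in[0,1]$. Then
$$g_i(u)=n^{-1}F'(i/n)B(u)+n^{-1-\lambda}w_i(u),\tag{10}$$
with $w_i$ bounded uniformly in $i$ and $n$. Pairwise independence gives $\operatorname{Var}(\hat\mu)\sim n^{-3}\int(F')^2/12$, and
$$n^3\,\mathbb E\big((\hat\mu-\mu)^3\big)=\sum_i\int g_i^3+\sum_{\substack{i,i',i''\text{ distinct}\\\text{and collinear}}}\mathbb E\big(g_i(U_i)g_{i'}(U_{i'})g_{i''}(U_{i''})\big).\tag{11}$$
Substitute (10). Terms with three factors $B$ vanish, because replacing every $U_i$ by $1-U_i$ preserves their joint law. Terms with at least two factors $w$ total $O(n^{-2-2\lambda})$ in the first sum and $O(n^{-1-2\lambda})$ in the second.

For the remaining terms we need an averaging property. Fix a $b$-adic interval of length $b^{-q}$. The average of $w_i$ over the $i$ with $i/n$ in that interval converges uniformly to $W$. For $\lambda=1$, every $w_i$ equals $W$. For $\lambda<1$, the frequencies with $\nu\ge m$ contribute exactly $W$, those with $q\le\nu<m$ average to zero, and those with $\nu<q$ contribute $O(n^{\lambda-1})$.

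Let $b$ be odd. The first sum in (11) is $O(n^{-2-\lambda})$, which will be negligible. By symmetry, the terms of the second sum with one factor $w$ total
$$3n^{-3-\lambda}\sum_{a\ne0,1}\ \sum_{i\ne i'}F'(i/n)F'(i'/n)\,\Lambda_a(w_{i''}),\qquad\Lambda_a(w)=\mathbb E\big(B(U)B(U')w(U'')\big).$$
Here $U,U'$ are independent and uniform, and $i''$ and $U''$ are given by relation (9).

Including $i=i'$ changes the double sum by $O(n)$. Replacing $F'$ by its averages on intervals of length $b^{-q}$ changes it by $O(n^2b^{-q\lambda})$. Since (9) acts digit by digit, the total coefficient of $\Lambda_a(w_{i''})$ then depends only on which of these intervals contains $i''/n$. The averaging property lets us replace $w_{i''}$ by $W$, at a cost of $o(n^2)$. Now $\int F'=1$. Letting $n\to\infty$ and then $q\to\infty$ gives
$$n^{4+\lambda}\,\mathbb E\big((\hat\mu-\mu)^3\big)\to3\sum_{a\ne0,1}\Lambda_a(W).$$

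To evaluate this, condition on $U''$. Different digit positions of $(U,U')$ are conditionally independent and each single digit is uniform, so only products $e_\ell(U)e_\ell(U')$ contribute. Let $\eta_d=d-(b-1)/2$, and suppose that digit $\ell$ of $U''$ is $d$. As $a$ and the digit of $U$ vary, the digit pair $(d,d)$ occurs $b-2$ times, and each pair $(d_1,d_2)$ with $d_1,d_2,d$ distinct occurs once. Since $\sum_{d'}\eta_{d'}=0$,
$$\sum_{a\ne0,1}\mathbb E\big(e_\ell(U)e_\ell(U')\mid U''\big)=\frac1b\Big((b-2)\eta_d^2+2\eta_d^2-\sum_{d'}\eta_{d'}^2\Big)=\eta_d^2-\frac1b\sum_{d'}\eta_{d'}^2 .$$
As $W$ has mean zero, the limit equals
$$3\sum_{\ell\ge1}b^{-2\ell}\int_0^1e_\ell(u)^2\,W(u)\,\mathrm du.\tag{12}$$

For $\lambda=1$, the integral is $b^{-2\ell}\operatorname{Var}(e_1(U)^2)>0$. For $\lambda<1$, only the frequency $\nu=\ell-1$ contributes, because $e_\ell^2$ has period $b^{1-\ell}$ and is constant on $b$-adic intervals of length $b^{-\ell}$. It contributes a positive multiple of $\int e_1(u)^2\cos(2\pi u)\,\mathrm du$. This is the covariance of two nonconstant nondecreasing functions of $|u-1/2|$, so it is positive.

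For $b=2$, the second sum in (11) is empty. The same averaging argument applied to the first sum gives
$$n^{5+\lambda}\,\mathbb E\big((\hat\mu-\mu)^3\big)\to3\int(F')^2\int B^2W .$$
This is positive, since $\int B^2W_1=1/180$ and $\int B(u)^2\cos(2\pi ku)\,\mathrm du=1/(2\pi^2k^2)$. ∎

For $f=x_1^2$ and odd $b$, formula (12) gives
$$\mathbb E\big((\hat\mu-\mu)^3\big)\sim\frac{b^2-4}{60(b^2+1)}\,n^{-5}.$$
For $b=2$ our proof gives $n^{-6}/45$, in agreement with the exact calculation in [12].

For odd $b$ and $\lambda>0$, Theorem 2 shows that the general exponent in Theorem 1 is sharp when $\lambda\le1/2$, and that the improved exponent is always sharp. Letting $\lambda\downarrow0$ extends both statements to $\mathcal H_0$. It also shows that in base 2 the exponent in $\gamma=O(n^{-1/2+\epsilon})$ cannot be lowered over $\mathcal H_0$.

### 4.2 The threshold of $3s/2$ derivatives

Spreading the oscillation over all coordinates produces divergence for much smoother integrands.

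**Theorem 3.** *Let $b$ be odd, let $r$ be an integer with $s\le r<3s/2$, and fix a sequence of digital nets with bounded $t$. For every $f$ in a dense $G_\delta$ subset of $C^r([0,1]^s)$ and every $\epsilon>0$,*
$$|\gamma|\ge n^{3/2-r/s-\epsilon}\quad\text{for infinitely many }m.$$

*Proof.* Let $\Phi_m$ be the symmetric trilinear form in (6). With $\boldsymbol\ell^*$ from Lemma 1, take
$$\varphi(\boldsymbol x)=\prod_{j=1}^sB(x_j),\qquad g(\boldsymbol x)=\exp\Big(2\pi\mathrm i\sum_{j=1}^sb^{\ell_j^*-1}x_j\Big).$$
We first show that $|\Phi_m(\varphi,\varphi,g)|=\Omega(n^{-3})$.

If $\hat\varphi(\boldsymbol k)\ne0$, then each $k_j$ has exactly one nonzero digit. If $\hat g(\boldsymbol k)\ne0$, then the first nonzero digit of each $k_j$ is a 1 in position $\ell_j^*$. So in a contributing triple, the smaller of $\lceil k_{1j}\rceil$ and $\lceil k_{2j}\rceil$ is $\ell_j^*$ for every $j$. Summing geometric series gives
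$$\sum\big|\hat\varphi(\boldsymbol k_1)\hat\varphi(\boldsymbol k_2)\hat g(\boldsymbol k_3)\big|=O(b^{-2|\boldsymbol\ell^*|})=O(n^{-2}).$$
There are three kinds of triple.

First suppose that the heights differ in some coordinate, say $H=\lceil k_{1j}\rceil>\lceil k_{2j}\rceil=\ell_j^*$. Row $H$ of $M_j$ does not affect $Z(\boldsymbol k_2)$. Conditioning on all other rows and using (1) gives
$$P_\pi\le b^{t+s}n^{-1}b^{-\min(m-t,\,H-1)}=O(n^{-1-1/s}).$$
These triples contribute $O(n^{-3-1/s})$.

Next suppose that $\lceil\boldsymbol k_1\rceil=\lceil\boldsymbol k_2\rceil=\boldsymbol\ell^*$ and the rank is two. Some nonzero combination of $\boldsymbol k_1$ and $\boldsymbol k_2$ vanishes in coordinate 1. Its total height is at most $|\boldsymbol\ell^*|-\ell_1^*$, which is at most $m-t$ for large $m$. Thus $P_\pi=0$.

The remaining triples have $\boldsymbol k_1=d\boldsymbol k_3$ and $\boldsymbol k_2=(b-1-d)\boldsymbol k_3$ with $1\le d\le b-2$, where each $k_{3j}$ has a single digit 1 in position $\ell_j^*$. They contribute
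$$p_{\boldsymbol\ell^*}\,b^{-2|\boldsymbol\ell^*|}\Big(\int_0^1e^{2\pi\mathrm iv/b}\,\mathrm dv\Big)^s\ \sum_{d=1}^{b-2}(\theta_d\theta_{b-1-d})^s .$$
The integral is nonzero. By (8), all the products $\theta_d\theta_{b-1-d}$ have the same argument, so their powers cannot cancel. This contribution has modulus $\Omega(n^{-3})$, as claimed.

We have $\|g\|_{C^r}=O(n^{r/s})$. Taking the real or imaginary part of $g$ shows that the norm of $\Phi_m$ on real $C^r$ is $\Omega(n^{-3-r/s})$.

We finish with the usual uniform boundedness argument. For integers $N,q\ge1$, the set
$$\big\{f\in C^r:\ |\Phi_m(f,f,f)|\le n^{-3-r/s-1/q}\text{ for all }m\ge N\big\}$$
is closed. If it contained a ball, third differences of the cubic $f\mapsto\Phi_m(f,f,f)$ would give $\|\Phi_m\|=O(n^{-3-r/s-1/q})$, a contradiction. By Baire's theorem, the functions outside all these sets form a dense $G_\delta$. Each of them has variance $O(n^{-3+\epsilon})$, because $C^r\subseteq\mathcal H_0$, and the result follows. ∎

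### 4.3 A kink

**Theorem 4.** *Let $b=3$, $s\ge2$ and $f(\boldsymbol x)=\min(x_1,x_2)$. For every sequence of digital nets with bounded $t$,*
$$\operatorname{Var}(\hat\mu)\asymp n^{-5/2},\qquad\mathbb E\big((\hat\mu-\mu)^3\big)\asymp n^{-7/2},\qquad\gamma\asymp n^{1/4}.$$

*Proof.* By projecting the net we may take $s=2$. In base 3, the rank one triples are $(\boldsymbol k,\boldsymbol k,\boldsymbol k)$. They contribute $\sum_{\boldsymbol\ell\ne\boldsymbol0}p_{\boldsymbol\ell}\tau_{\boldsymbol\ell}$ to (6), where
$$\tau_{\boldsymbol\ell}=\sum_{\lceil\boldsymbol k\rceil=\boldsymbol\ell}\hat f(\boldsymbol k)^3 .$$

*Self-similarity.* Let $\boldsymbol\ell=(q+1,q+1+d)$ with $q,d\ge0$, and divide the square into cells of side $3^{-q}$. On an off-diagonal cell, $f$ depends on one variable only, so $f_{\boldsymbol\ell}=0$ there. On a diagonal cell, $f$ is a constant plus $3^{-q}$ times a rescaled copy of itself. The union of the diagonal cells has indicator $3^{-q}\sum_{k<3^q}\operatorname{wal}_k(x_1)\overline{\operatorname{wal}_k(x_2)}$. Hence each Walsh coefficient of $f_{(1,1+d)}$ appears $3^q$ times in $f_{\boldsymbol\ell}$, multiplied by $3^{-2q}$. It follows that
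$$\sigma^2_{\boldsymbol\ell}=3^{-3q}\sigma^2_{(1,1+d)},\qquad\tau_{\boldsymbol\ell}=3^{-5q}\tau_{(1,1+d)}.\tag{13}$$
The same holds with the coordinates exchanged.

Since $f$ is Lipschitz, $\|f_{\boldsymbol\ell}\|_\infty=O(3^{-\max(\ell_1,\ell_2)})$. The support of $f_{\boldsymbol\ell}$ has area $O(3^{-\min(\ell_1,\ell_2)})$. Thus, for all $\boldsymbol\ell$,
$$\sigma_{\boldsymbol\ell}^2=O\big(3^{-3|\boldsymbol\ell|/2-|\ell_1-\ell_2|/2}\big),\qquad\|f_{\boldsymbol\ell}\|_3=O\big(3^{-2|\boldsymbol\ell|/3}\big).\tag{14}$$

*Positivity.* Write the nonzero ternary digits as $k=\pm1$, so that $\theta_k=\frac12-\mathrm ik/\sqrt{12}$. Let $G_k(z)=\int_0^1\min(x,z)\overline{\operatorname{wal}_k(x)}\,\mathrm dx$. For $z=(z_1+v)/3$ with first digit $z_1$,
$$G_k'(z)=-\int_0^z\overline{\operatorname{wal}_k(x)}\,\mathrm dx=-\frac13\Big[\theta_k+\omega^{-kz_1}\Big(B(v)+\frac{\mathrm ik}{\sqrt{12}}\Big)\Big].\tag{15}$$
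Since $\min(x,y)=\int_0^1\mathbf 1\{z<x\}\mathbf 1\{z<y\}\,\mathrm dz$, for $k,k'=\pm1$ we get
$$\hat f(k,k')=\int_0^1G_k'G_{k'}'=\tfrac19\big(\theta_k\theta_{k'}+\tfrac16\mathbf 1\{k'=-k\}\big).$$
Using $|\theta_k|^2=1/3$ and $\theta_k^6=-1/27$,
$$\tau_{(1,1)}=2\cdot9^{-3}\big(\tfrac18-\tfrac1{27}\big)>0 .$$

For $d\ge1$, integrate (15) and abbreviate $e_\ell=e_\ell(v)$. The block of $-9G_k$ at height $1+d$ is
$$3^{-d}\theta_ke_d+\omega^{-kz_1}\sum_{\ell<d}3^{-d-\ell}e_\ell e_d+\omega^{-kz_1}\psi_k,\qquad\psi_k=\frac{3^{-2d}}2\Big(e_d^2-\frac23\Big)+\frac{\mathrm ik\,3^{-d}}{\sqrt{12}}\,e_d .$$
The summands of this block have disjoint Walsh supports. For a mean zero function of one ternary digit, the sum of the cubed Walsh coefficients equals the mean of its cube. This is zero for $e_d$, and hence the corresponding sum is also zero for $e_\ell e_d$. Only $\psi_k$ contributes. As $e_d$ is uniform on $\{-1,0,1\}$,
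$$\tau_{(1,1+d)}=-9^{-3}\sum_{k=\pm1}\int\psi_k^3=9^{-3}\Big(\frac{3^{-4d}}{18}+\frac{3^{-6d}}{54}\Big)>0.\tag{16}$$

*Summation.* By (13) and (16), blocks with $\ell_1,\ell_2\ge1$ have
$$0<\tau_{\boldsymbol\ell}=O\big(3^{-5|\boldsymbol\ell|/2-3|\ell_1-\ell_2|/2}\big).$$
By Lemma 1 they contribute $O(n^{-7/2})$, and the block $\boldsymbol\ell^*$ alone contributes $\Omega(n^{-7/2})$. Blocks with $\ell_1=0$ or $\ell_2=0$ have $|\tau_{\boldsymbol\ell}|\le\sigma_{\boldsymbol\ell}^3=O(3^{-3|\boldsymbol\ell|})$, so they contribute $O(n^{-4})$. By Lemma 2(b), Lemma 3 and (14), the rank two patterns contribute $O(n^{-4+\epsilon})$. This proves the claim about the third moment.

Equations (3) and (14) give variance $O(n^{-5/2})$. Positivity of $\tau_{(1,1+d)}$ implies $\sigma_{(1,1+d)}>0$, so (13) at $\boldsymbol\ell^*$ gives the matching lower bound. ∎

## 5 Base 2 without smoothness

The nested uniform scramble of Owen [8] flips digit $\ell$ of coordinate $j$ according to a fair bit, indexed by $j$ and the preceding $\ell-1$ unscrambled digits. We say that this bit has *depth* $\ell$. The bits are independent, and the scramble preserves the net property. The next lemma is a version of the classical three-wise independence of random binary affine maps.

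**Lemma 5.** *For $b=2$ and $f\in L^3$, the first three moments of $\hat\mu$ are the same under the linear and nested uniform scrambles.*

*Proof.* Both scrambles treat coordinates independently, so it suffices to compare the laws of three points in one coordinate. Three distinct binary strings can be labeled $a,a',a''$ so that $a''-a$ has its first nonzero digit in position $p$, and $a'-a$ has its first in position $q>p$.

The vector $M(a''-a)$ involves column $p$ of $M$, while $M(a'-a)$ involves only columns from $q$ on. The two scrambled differences are therefore independent, and uniform subject to having their first nonzero digits at $p$ and $q$. The shift makes the image of $a$ uniform and independent of both. The nested scramble gives the same law. If some strings coincide, the same argument applies with fewer differences. ∎

**Theorem 5.** *For every digital $(t,m,s)$-net in base 2 and every $f\in L^3$,*
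$$\big|\mathbb E\big((\hat\mu-\mu)^3\big)\big|\le\frac{2^{5s+2t}}{n^2}\Big(\sum_{|\boldsymbol\ell|>m-t}2^{|\boldsymbol\ell|/3}\sigma_{\boldsymbol\ell}^2\Big)^{3/2}.$$

*Proof.* By Lemma 5 it suffices to bound $\|\mathcal E(f)\|_3^3$ under the nested scramble. We may assume that $f$ has a finite Walsh expansion. Blocks with $|\boldsymbol\ell|\le m-t$ are integrated exactly.

We use the inequality $\|X+Y\|_p^2\le\|X\|_p^2+(p-1)\|Y\|_p^2$, valid for $p\ge2$ when $\mathbb E(Y\mid X)=0$; see Rio [13]. For martingale differences it gives $\|\sum X_q\|_3^2\le2\sum\|X_q\|_3^2$.

In coordinate $j$, the variable $\mathcal E(f_{\boldsymbol\ell})$ depends only on bits of depth at most $\ell_j$. If $\ell_j\ge1$, averaging over the bits of depth $\ell_j$ gives zero. Applying the martingale inequality in one coordinate after another yields
$$\|\mathcal E(f)\|_3^2\le2^s\sum_{|\boldsymbol\ell|>m-t}\|\mathcal E(f_{\boldsymbol\ell})\|_3^2.\tag{17}$$

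Fix such an $\boldsymbol\ell$, and consider the dyadic cells with sides $2^{-\max(\ell_j-1,0)}$. On each cell $|f_{\boldsymbol\ell}|$ is constant, and each cell holds at most $N=2^{t+s}$ points. Condition on the bits of depth less than $\ell_j$ in each coordinate $j$. This fixes $Q=\sum_if_{\boldsymbol\ell}(\boldsymbol x_i)^2$.

The contribution of a cell to $\mathcal E(f_{\boldsymbol\ell})$ is now a fixed coefficient times a product of independent signs. There is one sign for each $j$ with $\ell_j\ge1$, indexed by the $j$th side of the cell. By Cauchy–Schwarz, the squared coefficients sum to at most $NQ/n^2$. At most $s$ further applications of the martingale inequality give
$$\mathbb E|\mathcal E(f_{\boldsymbol\ell})|^3\le(2^sN/n^2)^{3/2}\,\mathbb E(Q^{3/2}).$$
Finally, $\mathbb E(Q)=n\sigma_{\boldsymbol\ell}^2$ and $Q\le N2^{|\boldsymbol\ell|}\sigma_{\boldsymbol\ell}^2$. Therefore
$$\|\mathcal E(f_{\boldsymbol\ell})\|_3^2\le2^sN^{4/3}n^{-4/3}2^{|\boldsymbol\ell|/3}\sigma_{\boldsymbol\ell}^2,$$
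and (17) gives the result. ∎

For Sobol' points [14], the sum in Theorem 5 is controlled by the variances themselves.

**Corollary 2.** *Scramble the first $n=2^m$ points of a Sobol' sequence with any admissible direction numbers, using either scramble. If $f\in L^2$ and $\operatorname{Var}(\hat\mu)\asymp n^{-\rho}(\log n)^c$ with $\rho>4/3$ and $c\in\mathbb R$, then $f\in L^3$ and $\gamma=O(1)$.*

*Proof.* Let $\chi_1(z)=z$, and let $\chi_2,\dots,\chi_s$ be the distinct primitive polynomials of the construction. Put $d_j=\deg\chi_j$ and $d=\sum_jd_j$. These nets have $t\le d-s$.

Regard the rows of the infinite, unit upper triangular generator matrices as sequences. Sobol's recurrence says that $\chi_j$, evaluated at the left shift, sends row $\ell$ of the $j$th matrix to row $\ell-d_j$, or to zero if $\ell\le d_j$. Hence the first $q_jd_j$ rows span all sequences annihilated by $\chi_j^{q_j}$. By coprimality, these rows for all $j$ together span the sequences annihilated by $\prod_j\chi_j^{q_j}$. The first $\sum_jq_jd_j$ terms of such a sequence are arbitrary.

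Take $q_j=\lfloor\max(\ell_j-1,0)/d_j\rfloor$, so that $q_jd_j\ge\ell_j-d_j$. If $|\boldsymbol\ell|\ge m+d$, the rows before position $\ell_j$ in the matrices $C_j$ together have rank $m$, and so $p_{\boldsymbol\ell}=1/n$. Equation (3) now gives
$$\sum_{|\boldsymbol\ell|=m+d}\sigma_{\boldsymbol\ell}^2\le n\operatorname{Var}(\hat\mu)=O\big(2^{(1-\rho)m}m^c\big).$$
Since $\|f_{\boldsymbol\ell}\|_3\le2^{|\boldsymbol\ell|/6}\sigma_{\boldsymbol\ell}$ and $\rho>4/3$, the blocks are summable in $L^3$. The sum in Theorem 5 is $O(n^{4/3-\rho}m^c)$, so the third moment is $O\big((n^{-\rho}m^c)^{3/2}\big)$. ∎

Neither the conclusion nor the exponent $4/3$ can be improved. For $f=\mathbf 1\{x_1<1/3\}$, the variable $n\hat\mu$ is a constant plus a Bernoulli variable with parameter $1/3$ or $2/3$. Its skewness has modulus $1/\sqrt2$ for every $m$, and $\operatorname{Var}(\hat\mu)=2/(9n^2)$. For $f=x_1^{-1/3}$, the variance within $[i/n,(i+1)/n)$ has order $n^{2/3}(i+1)^{-8/3}$. Thus $\operatorname{Var}(\hat\mu)\asymp n^{-4/3}$, while the third moment is infinite.

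## 6 Discussion

In base 2, both third moment bounds in the main theorem of [12] hold with one derivative in each variable. For Sobol' points, Corollary 2 gives bounded skewness from a variance rate alone, and it covers the nested scramble as well. In odd prime bases, the $O(n^{-9/2+\epsilon})$ bound holds throughout $\mathcal H_\lambda$ exactly when $\lambda\ge1/2$, for nets with $t=o(m)$ and nonsingular generator matrices.

The divergence in Theorem 2 comes from the linearity of the scramble. Under nested scrambling the $U_i$ are independent in every base, and the collinear sum in (11) disappears. In an odd base the two scrambles therefore give these integrands the same variance, but third moments that differ by a factor of order $n$.

We do not claim that Theorem 1 is sharp in base 2 for $\lambda>0$, or for arbitrary nets in odd bases when $\lambda>1/2$. Theorem 3 gives divergence only along a subsequence, and Theorem 4 is proved only in base 3. Finally, large skewness can come from outliers too rare to appear in a few replicates. Our examples limit the argument that explains good coverage by small skewness, but they do not show that Student's $t$ intervals undercover.
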